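# On the Convergence of the Logarithmic Mapping for Unstable Reinforcement Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang et al. (2023) model the cost of an unstable reinforcement learning problem as a positive combination of powers of basis functions. These functions are smooth, Lipschitz, bounded away from zero and locally strongly convex. Their main theorem states that exact gradient descent on the logarithm of this cost contracts toward the optimum for learning rates below an explicit threshold. We prove it in two short steps, without a descent lemma or a bound on the gradient of the cost. The proof covers the whole range of learning rates and squares the contraction factor. It also removes a monotonicity condition used in the original argument.

## INTRODUCTION AND ORGANIZATION

Under an unstable policy, both the cost and its curvature can grow exponentially with the horizon. Gradient descent on the logarithm of the cost compensates by dividing each step by the current cost. Theorem 3.15 of Zhang et al. (2023) is the convergence guarantee for this method.

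The existing proofs of this and related results must control the curvature along the gradient step. We look only at the segment from the iterate to the optimum. On that segment convexity keeps the cost below its current value, so the same division normalizes every Hessian at once. A classical argument of Polyak (1987) then finishes the proof.

- Section A fixes the setting and gives an example.
- Section B compares the argument with earlier proofs and credits its ingredients.
- Section C states and proves the theorem.
- Section D derives an iteration count and treats the vanilla method. It is not needed for Section C.

We consider exact gradients only. The stochastic extensions in the appendix of Zhang et al. (2023) are separate results and are not treated here.

## A SETTING AND EXAMPLE

Fix a horizon $T\ge1$ and weights $d_1,\dots,d_m>0$. The value function of a policy parameter $\theta\in\mathbb R^n$ is

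$$V_T(\theta)=\sum_{k=1}^m d_k\,p(\phi_k(\theta)),\qquad p(x)=\sum_{t=0}^T x^t .$$

Write $J_T=\nabla^2V_T$, and let $\rho_{max}$ denote the spectral radius. Let $\theta_*$ be the optimum, about which we use only $\nabla V_T(\theta_*)=0$. Gradient descent on $\log V_T$ is

$$\theta_{l+1}=\theta_l-\frac{\eta_l}{V_T(\theta_l)}\nabla V_T(\theta_l).\tag{1}$$

**Assumption A.1.** There are positive constants $\underline C,L_1,L_2,\alpha$ and a convex set $\mathbb S\ni\theta_*$ such that, at every point of $\mathbb S$, each $\phi_k$ is twice differentiable and

$$\phi_k\ge\underline C,\qquad \|\nabla\phi_k\|\le L_2,\qquad \alpha I\preceq\nabla^2\phi_k\preceq L_1I .$$

These are Assumptions 3.2, 3.4 and 3.5 of Zhang et al. (2023), in the form used in their supplementary material, which is the text we follow. The set $\mathbb S$ is the region of local strong convexity. For a single step it can be just the segment $[\theta_*,\theta_l]$.

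Define

$$K=\frac{L_1T+L_2^2\,T(T-1)}{\underline C},\qquad \omega^*=\inf_{\theta\in\mathbb S}\sum_{k=1}^m d_k\,p'(\phi_k(\theta)).$$

Since $p'\ge1$ on $(0,\infty)$, we have $\omega^*>0$. Section C is unchanged if $\omega^*$ is replaced by a smaller positive number, such as the infimum over a larger region.

In this notation, Theorem 3.15 asserts that decreasing learning rates $\eta_l<1/K$ give

$$\|\theta_{l+1}-\theta_*\|^2\le q_l\|\theta_l-\theta_*\|^2,\qquad q_l\ge1-\frac{2\omega^*\alpha}{\rho_{max}(J_T(\theta_l))}.\tag{2}$$

A lower bound on $q_l$ does not by itself give a contraction. We therefore prove (2) for the explicit factor that appears in the original proof,

$$q_l=1-\frac{\eta_l\,\omega^*\alpha}{V_T(\theta_l)}.\tag{3}$$

**Example A.2.** Let $n=1$, $m=2$, and

$$\phi_1(\theta)=\frac{\sqrt{1+(\theta-1)^2}}{2},\quad \phi_2(\theta)=\frac{\sqrt{1+(\theta+1)^2}}{\sqrt2},\quad d_1=1,\quad d_2=\frac{p'(1/\sqrt2)}{\sqrt2\,p'(1)} .$$

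At $0$ the basis functions have values $1/\sqrt2$ and $1$, and slopes $-1/(2\sqrt2)$ and $1/2$. Hence $V_T'(0)=0$ and $\theta_*=0$. Assumption A.1 holds on every bounded interval containing $0$, with $\underline C=1/2$, $L_1=L_2=1$ and some $\alpha>0$. In either direction from the optimum $V_T$ increases, but one of the basis functions initially decreases.

## B COMPARING HESSIAN AVERAGING WITH DESCENT ARGUMENTS

**The original proof.** Zhang et al. (2023) expand $\|\theta_{l+1}-\theta_*\|^2$ and apply strong convexity to the cross term. They then have to bound $\|\nabla V_T(\theta_l)\|^2$ by the optimality gap. This takes three further steps:

1. a smoothness estimate for powers of a function (their Lemma E.1);
2. a descent argument (Lemma E.2);
3. a passage from the maximum of each $\phi_k$ on $[\theta_*,\theta_l]$ to its value at $\theta_l$ (Remark E.3).

The second step obtains smoothness on $[\theta_*,\theta_l]$ but uses it along the negative gradient, which in general points along a different line. The third assumes that every $\phi_k$ increases from $\theta_*$ to $\theta_l$. In Example A.2 this fails for every $\theta_l\ne\theta_*$. Our proof needs none of the three steps.

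**Curvature bounded by the loss.** Several papers study general objectives whose Hessian is bounded in terms of the function value. Taheri & Thrampoulidis (2023) also use a log-Lipschitz condition along the gradient step. Vaswani & Babanezhad (2025) include a local descent inequality among their assumptions.

The closest general results are those of Alimisis et al. (2025) and Lobanov & Koloskova (2026, Appendix C.4), and the latter cover strongly convex objectives. Both work with $(H_0,H_1)$-smoothness, $\|\nabla^2f\|\le H_0+H_1(f-f^*)$, which here corresponds to $H_0=KV_T(\theta_*)$ and $H_1=K$. They first show that the step is short enough for a local smoothness inequality to apply. They then prove descent and deduce a rate. We need neither the locality step nor the descent step.

**What is borrowed.** Writing the gradient as an averaged Hessian applied to $\theta_l-\theta_*$ is the classical proof of linear convergence under uniform Hessian bounds (Polyak, 1987, Section 1.4). The estimate (5) below is, in substance, due to Zhang et al. (2023). We prove both in full. Our contribution is to observe that a single use of convexity joins them, so that no uniform Hessian bound is required.

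## C PROOF OF THE MAIN THEOREM

**Theorem C.1** (Theorem 3.15 of Zhang et al. (2023), strengthened). *Suppose Assumption A.1 holds, $\theta_l\in\mathbb S$ and $0<\eta_l\le1/K$. With $q_l$ as in (3), the update (1) satisfies*

$$\|\theta_{l+1}-\theta_*\|\le q_l\|\theta_l-\theta_*\|,\qquad 0\le1-\frac{\omega^*\alpha}{\rho_{max}(J_T(\theta_l))}\le q_l<1 .$$

*In particular (2) holds, since $q_l^2\le q_l$.*

*Proof.* **Step 1: bound the Hessian by the value.** The chain rule gives

$$J_T=\sum_{k=1}^m d_k\left[p'(\phi_k)\,\nabla^2\phi_k+p''(\phi_k)\,\nabla\phi_k\nabla\phi_k^\top\right].\tag{4}$$

For $x>0$, comparing coefficients gives $0\le xp'(x)\le Tp(x)$ and $0\le xp''(x)\le T(T-1)p(x)$. Also $0\preceq\nabla\phi_k\nabla\phi_k^\top\preceq L_2^2I$. Thus Assumption A.1 yields

$$\omega^*\alpha\,I\preceq J_T(\theta)\preceq K\,V_T(\theta)\,I\qquad\text{for all }\theta\in\mathbb S.\tag{5}$$

**Step 2: average along the segment to the optimum.** Put $e=\theta_l-\theta_*$ and $h=\eta_l/V_T(\theta_l)$. By (5), $V_T$ is convex on $\mathbb S$, so the stationary point $\theta_*$ minimizes it there. Hence $V_T(\theta_*+\xi e)\le V_T(\theta_l)$ for $\xi\in[0,1]$. Since $\eta_lK\le1$, (5) gives

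$$h\,\omega^*\alpha\,I\preceq h\,J_T(\theta_*+\xi e)\preceq I\qquad\text{for all }\xi\in[0,1].\tag{6}$$

The symmetric matrix $M=\int_0^1hJ_T(\theta_*+\xi e)\,d\xi$ obeys the same bounds, so $0\preceq I-M\preceq q_lI$. The map $\xi\mapsto\nabla V_T(\theta_*+\xi e)$ vanishes at $0$, and integrating its bounded derivative gives $h\nabla V_T(\theta_l)=Me$. Therefore

$$\|\theta_{l+1}-\theta_*\|=\|(I-M)e\|\le q_l\|e\| .$$

Finally, (6) at $\xi=1$ gives $\omega^*\alpha\le\rho_{max}(J_T(\theta_l))\le1/h$. The stated bounds on $q_l=1-h\omega^*\alpha$ follow. □

**Remark C.2.** Suppose $\mathbb S$ contains the closed ball with center $\theta_*$ and radius $\|\theta_0-\theta_*\|$, and every $\eta_l$ lies in $(0,1/K]$. By induction the iterates stay in this ball, so the theorem applies at every step. The learning rates need not decrease.

**Remark C.3.** The factor $q_l$ is attained. For $T=m=d_1=1$ and $\phi_1(\theta)=\underline C+\frac\alpha2\|\theta\|^2$, we have $\theta_*=0$, $\omega^*=1$ and $\theta_{l+1}=q_l\theta_l$.

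## D MORE RESULTS FROM THE SAME ARGUMENT

### D.1 Iteration count

The factor $q_l$ is close to $1$ when $V_T(\theta_l)$ is large. Keeping the matrix $M$ gives an iteration count that does not involve the initial cost. A bound with this feature, for the optimality gap under $(H_0,H_1)$-smoothness, appears in Alimisis et al. (2025).

**Corollary D.1.** *Let $r_l=\|\theta_l-\theta_*\|$. Suppose Assumption A.1 holds with $\mathbb S$ the closed ball of radius $r_0$ about $\theta_*$, and run (1) with $0<\eta_l\le1/K$. Put $\overline C=\max_k\max_{\mathbb S}\phi_k$ and $\kappa=(1+\overline C)/\alpha$. For $0<\epsilon<r_0$, we have $r_N\le\epsilon$ whenever*

$$\sum_{l=0}^{N-1}\eta_l\ge r_0^2+2\kappa\log(r_0/\epsilon).$$

*Proof.* For $x>0$ we have $p(x)\le1+xp'(x)\le(1+x)p'(x)$. So for every $\theta\in\mathbb S$,

$$V_T(\theta_*)\le V_T(\theta)\le(1+\overline C)\sum_{k=1}^m d_k\,p'(\phi_k(\theta)).$$

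Taking the infimum gives $V_T(\theta_*)\le\kappa\,\omega^*\alpha$.

The $r_l$ are nonincreasing, so we may assume $r_l>0$ for all $l\le N$. With $e,h,M$ as in Step 2, let

$$a=e^\top\nabla V_T(\theta_l)=e^\top Me/h\ge\omega^*\alpha\,r_l^2 .$$

Convexity gives $V_T(\theta_l)\le V_T(\theta_*)+a\le a\,(1+\kappa/r_l^2)$. Since $(I-M)^2\preceq I-M$,

$$r_{l+1}^2\le r_l^2-ha\le r_l^2-\frac{\eta_l}{1+\kappa/r_l^2}.$$

The function $\Phi(u)=u+\kappa\log u$ is concave, with $\Phi'(u)=1+\kappa/u>0$. Hence $\Phi(r_{l+1}^2)\le\Phi(r_l^2)-\eta_l$. Summing over $l$ gives

$$\kappa\log r_N^2\le\Phi(r_N^2)\le\Phi(r_0^2)-\sum_{l=0}^{N-1}\eta_l\le\kappa\log\epsilon^2 .\qquad\square$$

With $\eta_l=1/K$, it suffices to take $N\ge K\left(r_0^2+2\kappa\log(r_0/\epsilon)\right)$. When the other constants are fixed, this is quadratic in the horizon $T$.

### D.2 Vanilla gradient descent

Theorem 3.12 of Zhang et al. (2023) concerns the update $\theta_{l+1}=\theta_l-\eta_l\nabla V_T(\theta_l)$ with $\eta_l<1/B(\theta_l)$, where

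$$B(\theta)=\sum_{k=1}^m d_k\left[L_1\,p'(\phi_k(\theta))+L_2^2\,p''(\phi_k(\theta))\right].$$

Its proof rests on a one-step contraction, their Equation (17), which also uses the monotonicity condition of their Remark E.3. Under that condition our argument applies directly.

**Proposition D.2.** *Suppose Assumption A.1 holds, $\theta_l\in\mathbb S$, and every $\phi_k$ is nondecreasing along the segment from $\theta_*$ to $\theta_l$. If $0<\eta_l\le1/B(\theta_l)$, the vanilla update satisfies*

$$\|\theta_{l+1}-\theta_*\|\le(1-\eta_l\omega^*\alpha)\|\theta_l-\theta_*\| .$$

*Proof.* Both $p'$ and $p''$ are nondecreasing on $(0,\infty)$. So (4) gives $J_T(\theta)\preceq B(\theta)I\preceq B(\theta_l)I$ on the segment. Thus (6) holds with $h=\eta_l$, and the averaging in Step 2 gives the claim. □

**Remark D.3.** For the vanilla method the monotonicity condition cannot simply be dropped. In Example A.2, take $\theta_0=-0.01$ and $\eta_0=0.9/B(\theta_0)$. Then $\phi_1(\theta_0)<3/4$, $\phi_2(\theta_0)<1$ and $\phi_1'(\theta_0)<-0.35$.

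As $T\to\infty$, we have $p'(x)\to(1-x)^{-2}$ and $p''(x)\to2(1-x)^{-3}$ for $0<x<1$. Also $d_2\to0$, because $p'(1)=T(T+1)/2$. Hence

$$\theta_1-\theta_0\;\longrightarrow\;\frac{0.9\,|\phi_1'(\theta_0)|}{1+2/(1-\phi_1(\theta_0))}>\frac{0.9\cdot0.35}{9}=0.035 .$$

For large $T$, this vanilla step more than doubles the distance to $\theta_*=0$. By Theorem C.1, every logarithmic step with $0<\eta_l\le1/K$ contracts on the same example.
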